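# How Many Hessian Products Does an Epoch of Restarted PDHCG Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarted PDHCG solves convex quadratic programs by running the primal-dual hybrid gradient method (PDHG) in epochs of $K$ steps, with a conjugate gradient (CG) solve at every step. All these solves share one matrix, so one may hope to amortize their cost. We determine, up to logarithmic factors, how far this is possible in the worst case. Let the step sizes be $1/(2\|A\|)$, let $L$ bound $\|Q\|/(2\|A\|)$, and let $K$ and $L$ exceed absolute constants. We ask only that the errors of an epoch sum to at most a small absolute constant times the initial distance to the solution. With inequality constraints, every randomized algorithm needs $\Omega(K\sqrt L)$ products with the Hessian $Q$, even if it knows the constraint matrix $A$. Separate CG solves are therefore optimal up to a logarithm. With equality constraints only, the answer is $\widetilde\Theta(K^{3/4}\sqrt L)$, and we give an algorithm that attains it. The hard instances have polynomial dimension and satisfy the hypotheses of the PDHCG convergence theorem with restart length $K$. On these instances, the progress guaranteed for an epoch can be obtained with $\widetilde O(\sqrt{KL})$ Hessian products. Following PDHG is thus polynomially more expensive than solving the problem.

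## 1 Introduction

We study matrix-free methods for the convex quadratic program (QP)

$$\min_x\ \tfrac12x^TQx+c^Tx\qquad\text{s.t.}\qquad Ax\le b,\tag{1}$$

where $Q\succeq0$, and for its special case with constraints $Ax=b$. The work of such methods is measured by their products with $Q$, $A$ and $A^T$.

Many of them build on PDHG [2], which converges linearly with restarts under sharpness [3] or quadratic growth of the smoothed duality gap [4]. The method rAPDHG [5] linearizes the quadratic term, and cuPDQPx [8] removes the quadratic subproblem by splitting. The PDHCG method of Huang, Zhang, Li, Ge, Liu and Ye [1] keeps $Q$ in the proximal step and solves that step by CG. For its adaptive version, the restart length $K$ has no explicit dependence on $\|Q\|$, and each step takes $\widetilde O(\sqrt L)$ CG iterations [1, Theorem 2 and Proposition 1]. Later versions [6, 7] retain the nested design. In particular, [7, Theorem 2.5] allows any inner solver whose errors over an epoch sum to a small multiple of the distance to the solution set, a form of Rockafellar's summability condition [9].

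This freedom suggests replacing CG by a solver that learns from earlier subproblems, such as Krylov recycling [10] or projection onto previous solutions [11]. Existing lower bounds do not say whether this can help. Those for one linear system [12, 13] do not add up over related systems. Those for solving constrained problems [5, 15, 16] cannot detect the cost of nesting, because gradient sliding [17, 18] solves the QP with far fewer Hessian products. Moreover, an inner solver may use its error allowance to steer the iteration towards easier subproblems.

We make three contributions. First, we prove that an epoch with inequality constraints requires $\Omega(K\sqrt L)$ Hessian products in the worst case. The bound holds for the constant step sizes of [1, Theorem 2], for all randomized algorithms, and for every relative error budget below an absolute constant. Hence neither a better inner solver nor a looser tolerance in this range improves the dependence of [1, Proposition 1] on $K$ and $L$ by more than a logarithm.

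Second, we show that amortization is possible when all constraints are equalities. All $K$ iterates can then be computed to inverse polynomial accuracy with $\widetilde O(K^{3/4}\sqrt L)$ products with $Q$ and $\widetilde O(K)$ products with $A$ and $A^T$.

Third, we prove that the exponent $3/4$ is optimal, again for every budget below an absolute constant.

Section 2 defines the model and compares the bounds. Section 3 states the theorems, Section 4 constructs the hard instances, and Section 5 concludes. The proofs are in Appendices A–D.

## 2 Inexact PDHG Epochs

### 2.1 PDHG with Inexact Steps

Let $\mathcal L(x,y)=\frac12x^TQx+c^Tx+y^T(Ax-b)$. Let $\mathcal Z$ be the set of points $z=(x,y)$ whose inequality multipliers are nonnegative, and let $\Pi$ be the corresponding projection of $y$. We assume that the set $\mathcal Z^*$ of saddle points is nonempty.

Multiplying $\mathcal L$ by a constant, we normalize $\|A\|=1/2$. The step sizes of [1, Theorem 2] then equal one, and $L\ge1$ denotes a known bound on $\|Q\|$. An exact PDHG step is $\mathcal T(x,y)=(x^+,y^+)$, where

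$$x^+=(I+Q)^{-1}(x-c-A^Ty),\qquad y^+=\Pi\big(y+A(2x^+-x)-b\big).\tag{2}$$

We use the same formula for auxiliary problems with $\|A\|<1/2$.

**Definition 1 (Epoch).** The *total error* of a sequence $z^0,\dots,z^K\in\mathcal Z$ is

$$\mathcal E=\sum_{k<K}\|z^{k+1}-\mathcal Tz^k\|.$$

The sequence is an *$\eta$-epoch* if $\mathcal E\le\eta R$, where $R=\operatorname{dist}(z^0,\mathcal Z^*)$.

With these step sizes, the condition of [7, Theorem 2.5] with parameter $\eta$ produces $\sqrt2\,\eta$-epochs. The stopping rule of PDHCG-adaptive produces $O(K^{-1/2})$-epochs (Proposition 1).

**Oracle model.** An algorithm receives $A,b,c,z^0,K,L$ and has access to $v\mapsto Qv$. It may choose its queries adaptively, use randomness and perform any other computation. It may also postpone its output until all queries have been made. The model therefore includes warm starts, recycling, deflation, block methods and preconditioners built from products with $Q$.

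### 2.2 Comparison with PDHCG and rAPDHG

**Table 1.** Worst-case number of products with $Q$. Here $\eta$ is below an absolute constant and $\Lambda=\log(KL/\eta)$.

| Task | Separate CG solves | Best upper bound here | Lower bound |
|---|---|---|---|
| $\eta$-epoch, $Ax\le b$ | $O(K\sqrt L\,\Lambda)$ | $O(K\sqrt L\,\Lambda)$ | $\Omega(K\sqrt L)$ |
| $\eta$-epoch, $Ax=b$ | $O(K\sqrt L\,\Lambda)$ | $O(K^{3/4}\sqrt L\,\Lambda^2)$ | $\Omega(K^{3/4}\sqrt L)$ |

**The price of nesting.** On our hard instances, the restart length that guarantees a constant contraction for rAPDHG is $O(K+\sqrt{KL}+L)$; see [5, Theorem 1] and [1, Table 1]. For $L\le K$ this is $O(K)$. On the instances with inequality constraints, one $\eta$-epoch thus costs $\Omega(\sqrt L)$ times as many Hessian products as an epoch of rAPDHG, whatever the inner solver.

**The source of the exponent $3/4$.** Without projections, PDHG damps an oscillation of frequency $\theta$ at a rate of about $\theta^2/2$. Only frequencies up to about $K^{-1/2}$ survive an epoch, and $K$ steps resolve about $\sqrt K$ of them. Each corresponds to a linear system of condition number about $\sqrt KL$, which costs $K^{1/4}\sqrt L$ products.

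## 3 Complexity Analysis

To make the comparison with [1] meaningful, we require $K$ to be a valid restart length for the hard instances. As in [1, 4], the smoothed duality gap is

$$G_\xi(z,z^*)=\max_{\hat z\in\mathcal Z}\big\{\mathcal L(x,\hat y)-\mathcal L(\hat x,y)-\xi\|\hat z-z^*\|^2\big\}.$$

**Definition 2 (Admissible instance).** A QP is *$K$-admissible* if $\|A\|=1/2$, it has a unique saddle point $z^*$, and $G_{2/K}(z,z^*)\ge\frac8K\|z-z^*\|^2$ for all $z\in\mathcal Z$.

With $\xi=2/K$ and $\alpha_\xi=8/K$, such an instance satisfies the condition $K\ge\max\{4\|A\|/\xi,\,2e^2\|A\|/\alpha_\xi\}$ of [1, Theorem 2].

The following benchmarks are consequences of known tools and are verified in Appendix A.

**Proposition 1 (Benchmarks).** Let $K$ exceed an absolute constant and let $0<\eta\le1$.

1. The stopping rule of PDHCG-adaptive [1, Eq. (4)] produces $O(K^{-1/2})$-epochs.
2. Separate CG solves produce an $\eta$-epoch with $O(K\sqrt L\log(KL/\eta))$ products with $Q$.
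3. On a $K$-admissible instance, the distance to $z^*$ can be reduced by the factor $e$ with $O(\sqrt{KL}\log(KL))$ products with $Q$ and $O(K\log(KL))$ products with $A$ and $A^T$.

### 3.1 Epochs with Inequality Constraints

**Theorem 1 (Lower bound for inequality constraints).** There are absolute constants $\eta_0,c_0,K_0>0$ with the following property. For all $K\ge K_0$ and $L\ge72$, there is a distribution over $K$-admissible problems (1) such that:

1. $\|Q\|\le L$, the dimensions are polynomial in $K$ and $L$, and $A,b,c,z^0$ are fixed;
2. every randomized algorithm making at most $c_0K\sqrt L$ products with $Q$ outputs an $\eta_0$-epoch with probability at most $1/10$.

By Proposition 1, this applies to PDHCG-adaptive with any inner solver once $K$ is large, and it is tight up to a logarithm. The algorithm may spend its error budget at any times and in both variables. The proof is in Appendix B.

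### 3.2 Epochs with Equality Constraints

For equality constraints we compute the iterates jointly. We expand powers of the PDHG matrix in a single resolvent with step $\sqrt K$, as shift-and-invert methods do for the matrix exponential [19]. Set

$$P=\begin{pmatrix}I&-A^T\\-A&I\end{pmatrix},\quad F=\begin{pmatrix}Q&A^T\\-A&0\end{pmatrix},\quad h=\sqrt K,\quad \varphi(t)=\frac{h(1+t)}{h+1+(h-1)t},$$

and write $\varphi(t)^l=\sum_{j\ge0}a_{lj}t^j$.

> **Algorithm 1: Joint evaluation of an epoch**
>
> **Input:** $z^0$, degree $n$, relative accuracy $\epsilon$.
>
> 1. Compute $d_0\approx\mathcal Tz^0-z^0$ by CG.
> 2. For $j=1,\dots,n$, compute $d_j\approx2(P+hF)^{-1}Pd_{j-1}-d_{j-1}$ by gradient sliding.
> 3. Output $z^k=z^0+\sum_{l<k}\sum_{j\le n}a_{lj}d_j$ for $k=1,\dots,K$.

**Theorem 2 (Upper bound for equality constraints).** Suppose all constraints are equalities, $K\ge4$ and $0<\eta\le1$. For suitable $n$ and $\epsilon$, Algorithm 1 outputs an $\eta$-epoch using $O(K^{3/4}\sqrt L\log^2(KL/\eta))$ products with $Q$ and $O(K\log^2(KL/\eta))$ products with $A$ and $A^T$.

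**Theorem 3 (Lower bound for equality constraints).** Theorem 1 holds for problems with equality constraints only, with $c_0K^{3/4}\sqrt L$ in place of $c_0K\sqrt L$.

Both proofs are in Appendix C.

## 4 Construction of the Hard Instances

Both constructions force an epoch to solve many systems with one hidden matrix. We use the following tool, proved in Appendix D by the hidden Wishart method of [12]. Related bounds are given in [13] for one system and in [14] for several eigenvectors.

**Lemma 1.** Let $s\ge1$ and $\kappa\ge36$. There are $D\le\operatorname{poly}(s,\kappa)$ and a random symmetric $H\in\mathbb R^{D\times D}$ with $I\preceq H\preceq\kappa I$ such that the following holds. Let $U=[u_1,\dots,u_s]$ consist of the first $s$ coordinate vectors. If a randomized algorithm makes at most $s\sqrt\kappa$ products with $H$, then with probability at least $9/10$ its outputs satisfy

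$$\sum_i\|\hat w_i-H^{-1}u_i\|^2>2^{-26}s.$$

Let $M$ be a large integer constant, let $J\ge M$ be an integer, and put

$$N=MJ^2,\qquad\theta_j=2\pi j/N.$$

We describe two base problems, each run for $N$ steps. Lemma 3 will make them $K$-admissible for some $K$ of order $N$.

**Inequality constraints: a clock and $J^2$ gates.** The clock is a variable $q\in\mathbb C^J$, viewed as a real vector with the real inner product. Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_J)$. The vectors $\chi_m=J^{-1/2}(e^{2\pi\mathrm ijm/J})_{j=1}^J$, for $1\le m\le J$, are orthonormal. Define *readings* and *thresholds* by

$$\phi_m(q)=\frac{100}{MJ}\langle\chi_m,q\rangle,\qquad t_i=80J+10i\qquad(1\le m,i\le J).$$

Let $s=J^2$. For each pair $\alpha=(m,i)$ there is one *gate*, with scalar variables $p_\alpha,e_\alpha$ and its own column $u_\alpha$ of $U$. With $a=1/10$, $g=M^{-1/2}$ and $w\in\mathbb R^D$, the problem is

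$$\begin{aligned}
\min\quad&\tfrac12w^THw+a\sum_{\alpha=(m,i)}\big(p_\alpha+\tfrac12e_\alpha^2+\phi_m(q)\big)\\
\text{s.t.}\quad&\Theta q=0&&[\mu],\\
&a\big(\pm(\phi_m(q)-t_i)-p_\alpha\big)\le0&&[y_{\alpha,\pm1}],\\
&a(2-p_\alpha-e_\alpha)-g\,u_\alpha^Tw\le0&&[y_{\alpha,0}].
\end{aligned}\tag{3}$$

Multipliers are shown in brackets. As the clock rotates, the readings sweep through the thresholds one after another. When $\phi_m$ passes $t_i$, gate $\alpha$ opens and $w$ settles near $gH^{-1}u_\alpha$. The gates forget past perturbations, so a solver cannot accumulate small errors in order to open many gates together.

**Equality constraints: a bank of oscillators.** Let $s=J$, $\delta=M^{-1/2}$ and $g_j=\big(\frac{\delta}{JN}(1-\frac j{2J})\big)^{1/2}$. With $w,q_j\in\mathbb R^D$, the problem is

$$\min\ \frac1{2J}w^THw\qquad\text{s.t.}\qquad(\sin\theta_j)\,q_j+g_jw=0\quad[y_j],\qquad1\le j<2J.\tag{4}$$

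We start from $y_j=u_j$ for $j\le J$, with all other variables zero. Oscillator $j$ drives $w$ at its own frequency and records the response, which is nearly proportional to $H^{-1}u_j$.

## 5 Conclusion

For constant step sizes and a small error budget, an epoch of PDHG costs $\widetilde\Theta(K\sqrt L)$ Hessian products with inequality constraints and $\widetilde\Theta(K^{3/4}\sqrt L)$ with equality constraints. In the general case, a polynomial improvement on PDHCG must therefore come from changing the outer iteration or leaving this error model.

These are worst-case statements about one epoch, and the constants $\eta_0$ and $c_0$ are very small. We do not treat varying step sizes (including those of PDHCG-fixed), Halpern iterations or correction steps. The exact logarithmic factors remain open.

## Appendix A. Common Estimates

Throughout, $C$ denotes an absolute constant that may change from line to line. It never depends on $M,J,K,L,D$ or $H$.

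If $\|A\|\le1/2$, then $\frac12I\preceq P\preceq\frac32I$. As in [20], the step (2) satisfies

$$P(z-\mathcal Tz)=\big(Qx^++c+A^Ty^+,\ b-Ax^++\mathsf n\big),\tag{5}$$

where $\mathsf n$ is normal to the multiplier domain at $y^+$. For two points $z,\bar z$, put $d=\mathcal Tz-\mathcal T\bar z$ and $r=z-\bar z-d$. Monotonicity of the normal cone gives

$$d_x^TQd_x\le\langle Pr,d\rangle,\qquad\|d\|_P^2+\|r\|_P^2\le\|z-\bar z\|_P^2.\tag{6}$$

**Lemma 2.** Sequences $(z^k)$ and $(\bar z^k)$ with total errors $\mathcal E$ and $\bar{\mathcal E}$ satisfy

$$\|z^k-\bar z^k\|\le\sqrt3\,\big(\|z^0-\bar z^0\|+\mathcal E+\bar{\mathcal E}\big).$$

Moreover, for every saddle point $z^*$,

$$\sum_{k<K}\|\mathcal Tz^k-z^k\|\le C\sqrt K\,\big(\|z^0-z^*\|+\mathcal E\big).$$

*Proof.* The first claim follows from nonexpansiveness in $\|\cdot\|_P$. Let $D_k=\|z^k-z^*\|_P$. By (6),

$$\|\mathcal Tz^k-z^k\|_P^2\le D_k^2-D_{k+1}^2+2D_{k+1}\|z^{k+1}-\mathcal Tz^k\|_P.$$

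Sum over $k$, bound $D_{k+1}$ by the first claim, and apply Cauchy–Schwarz. ∎

**Lemma 3.** Consider a base QP with $\|A\|\le1/4$, $\|Q\|\le L/2$, a saddle point $z^*$ and a starting point $z^0\in\mathcal Z$. Put $R=\|z^0-z^*\|$. Let $K\ge200$, $\eta\le1$ and $N\le\eta K$. There is a $K$-admissible QP with Hessian $Q'$, $\|Q'\|\le L$, such that:

1. each of its $\eta$-epochs determines a sequence $z^0,\dots,z^N$ for the base QP with total error at most $C\eta R$;
2. a product with $Q'$ costs one product with $Q$, and its other data and starting point depend only on $A,b,c,z^0,z^*,K$;
3. it can be taken of the form (1), or with equality constraints only if the base QP has only these.

*Proof.* Let $\varrho=20/K$. Introduce a variable $t$, replace $Ax$ by $Ax+\varrho t$ in the constraints, and add

$$\tfrac\varrho2\|x-x^*\|^2+\tfrac\varrho2\|t\|^2-\varrho\,t^Ty^*$$

to the objective. Also add a scalar $x_\circ$ with cost $x_\circ^2/2$ and constraint $x_\circ/2=0$. Extend $z^0$ and $z^*$ by zeros. Then $z^*$ is still a saddle point, and the new constraint matrix has norm $1/2$.

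For any QP, choosing $\hat y=y^*$ and maximizing over $\hat x$ gives

$$G_\xi(z,z^*)\ge\tfrac12\|x-x^*\|_Q^2+\tfrac12\|A^T(y-y^*)\|^2_{(Q+2\xi I)^{-1}}.$$

Apply this to the new problem with $\xi=2/K$. The primal coefficient is at least $\varrho/2=10/K$. The variable $t$ gives the old multipliers the coefficient $\varrho^2/(2\varrho+4\xi)>8/K$. The new multiplier has coefficient $1/(8+16\xi)>8/K$. This proves the growth condition. It also proves uniqueness, since the gap is nonpositive at a saddle point.

By Lemma 2, the points of an $\eta$-epoch and their exact images lie within $CR$ of $z^*$. In the old coordinates, the new step differs from (2) only through the terms $\varrho(x^+-x^*)$ and $\varrho(2t^+-t)$. The restriction of the first $N$ steps therefore has total error at most $\eta R+CN\varrho R\le C\eta R$.

To obtain the form (1), replace the equality rows $A_1x=b_1$ of the new problem by $A_1x\le b_1$. Subtract $YA_1^T\mathbf 1$ from $c$, and add $Y\mathbf 1$ to the corresponding multipliers of $z^0$ and $z^*$. The growth estimate is unchanged. For large $Y$, the projection on these rows is inactive within distance $CR$ of $z^*$, so the step is merely translated there. ∎

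We use the following result.

**Gradient sliding** [18, Theorems 1 and 3]. Let $f_1,f_2$ be convex with $L_1$- and $L_2$-Lipschitz gradients, and let $f_1+f_2$ be $\sigma$-strongly convex, where $\sigma\le\min\{L_1,L_2\}$. The distance to the minimizer can be reduced to $\epsilon$ times its initial value with $O\big(\sqrt{L_i/\sigma}\,\log\frac{L_1+L_2}{\sigma\epsilon}\big)$ evaluations of $\nabla f_i$, for $i=1,2$.

*Proof of Proposition 1.* When the dual update is exact, $\|z^{k+1}-\mathcal Tz^k\|$ is at most $\sqrt2$ times the primal error.

(1) Let $\mathcal P=\sum_k\|z^{k+1}-z^k\|$. In our normalization, the rule of [1] bounds every primal error by $2\zeta\mathcal P$ with $\zeta\le1/(8K^2)$. Hence $\mathcal E\le\mathcal P/(2K)$. Lemma 2 gives $\mathcal P\le\mathcal E+C\sqrt K(R+\mathcal E)$, so $\mathcal E\le CR/\sqrt K$ for large $K$.

(2) Started at $x^k$, CG achieves $\|z^{k+1}-\mathcal Tz^k\|\le\epsilon\|\mathcal Tz^k-z^k\|$ in $O(\sqrt L\log(L/\epsilon))$ steps. By Lemma 2, $\epsilon=\eta/(C\sqrt K)$ suffices.

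(3) Let $z'$ be the saddle point of $\mathcal L+\frac1{2K}\|x-x^0\|^2-\frac1{2K}\|y-y^0\|^2$. Its optimality conditions give

$$\mathcal L(x',\hat y)-\mathcal L(\hat x,y')\le\frac{\|\hat z-z^0\|^2}{2K}\le\frac{\|\hat z-z^*\|^2+R^2}{K}.$$

Thus $G_{2/K}(z',z^*)\le R^2/K$, and so $\|z'-z^*\|\le R/\sqrt8<R/e$. The point $x'$ minimizes

$$\Big[\tfrac12x^TQx+c^Tx+\tfrac1{2K}\|x-x^0\|^2\Big]+\tfrac1{2K}\big\|\Pi(y^0+K(Ax-b))\big\|^2,$$

and $y'=\Pi(y^0+K(Ax'-b))$. Apply sliding from $x^0$ with $\sigma=1/K$, $L_1=L+1/K$, $L_2=K/4$ and $\epsilon=1/(CK)$. ∎

## Appendix B. Proofs for Inequality Constraints

For large $M$, the constraint matrix of (3) has norm at most $1/4$. A saddle point $z^*$ is given by $p_\alpha=t_i$ and $y_{\alpha,-1}=1$, with all other variables zero.

Write $z=(q,\mu,\omega)$, where $\omega=(w,p,e,y)$ is the *inner state*. Let $\mathcal T_\phi$ be the PDHG map of the inner state when the readings are frozen at $\phi\in\mathbb R^J$. For inner states, $\|\cdot\|_P$ refers to this smaller problem. Define

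$$\phi=\phi(q),\qquad v=-\phi(\Theta\mu),\qquad f=\frac{100a}{MJ}\sum_{\alpha=(m,i)}(y_{\alpha,1}-y_{\alpha,-1}+1)\chi_m.$$

Here $v$ is the free velocity of the readings, and $f$ is the force of the gates on the clock. An exact step is

$$q^+=q-\Theta\mu-f,\qquad\mu^+=\mu+\Theta(2q^+-q),\qquad\omega^+=\mathcal T_{\phi+2v-2\phi(f)}\,\omega.$$

Since each reading enters $J$ gates,

$$\|f\|\le\frac{C}{M\sqrt J}\|y_{\cdot,1}-y_{\cdot,-1}+\mathbf 1\|,\qquad\|\omega^+-\mathcal T_{\phi+2v}\,\omega\|\le\frac{C}{M\sqrt J}\|f\|.\tag{7}$$

Call the clock *regular* if $\|q\|,\|\mu\|\le1.05N$. In that case $\|\phi\|\le105J$ and $\|v\|\le\nu:=700/M$. At most one reading is then at least $75J$. Writing $\psi_\alpha=\phi_m-t_i$, at most one gate has $|\psi_\alpha|<3$.

Let $\ell(t)=\min\{(t-1)_+,1\}$ and $\beta_\alpha=1-\ell(\psi_\alpha)-\ell(-\psi_\alpha)$. Define the *reference state* $\Sigma(\phi,v)$ by

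$$p_\alpha=\max\{|\psi_\alpha|,1\},\quad e_\alpha=y_{\alpha,0}=\beta_\alpha,\quad y_{\alpha,\pm1}=\Big(1\pm\frac{v_m}a\Big)\ell(\pm\psi_\alpha),\quad w=gH^{-1}U\beta.$$

Note that $\beta_\alpha=(2-p_\alpha)_+$. The map $\Sigma$ is $C\sqrt J$-Lipschitz on the set $\|v\|\le1$.

**Lemma 4.** Let $M$ be large, let the clock be regular, and put $\Sigma=\Sigma(\phi,v)$. Then:

1. $\|\mathcal T_{\phi+2v}\Sigma-\Sigma(\phi+v,v)\|\le C/M$.
2. There is an absolute $c_1>0$ such that every inner state $\omega$, with $V=\|\omega-\Sigma\|_P$, satisfies
$$\|\mathcal T_{\phi+2v}\,\omega-\mathcal T_{\phi+2v}\Sigma\|_P\le V-c_1\min\{V,1\}.$$

*Proof.* (1) We have $\|\beta\|\le1$, so $|g\,u_\alpha^Tw|\le1/M$. The step from $\Sigma$ leaves $w$ and $e$ unchanged. Dropping the gate index, it gives $p^+=p+v_m(\ell(\psi)-\ell(-\psi))$. With $\bar p=2p^+-p$, the multipliers before projection are

$$\tilde y_{\pm1}=y_{\pm1}+a\big(\pm(\psi+2v_m)-\bar p\big),\qquad\tilde y_0=\beta+a(2-\bar p-\beta)-g\,u^Tw.$$

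If $\psi\ge3$, then $p^+=\psi+v_m$ and $\tilde y_1=y_1$, while $\tilde y_{-1},\tilde y_0<0$. This gate agrees exactly with $\Sigma(\phi+v,v)$. The case $\psi\le-3$ is symmetric.

At most one gate remains. If $v_m$ and $g\,u^Tw$ were zero, the formulas above would leave it fixed. Its error is therefore at most $C(\nu+1/M)$. The $w$-components of $\Sigma$ and $\Sigma(\phi+v,v)$ differ by at most $g\nu$. This proves (1).

(2) The same formulas show that in every gate, one of $\tilde y_{\pm1}$ is at most $-a/2$, and one of $\tilde y_1,\tilde y_{-1},\tilde y_0$ is at least $1/4$. The vector $\tilde y$ is $C$-Lipschitz in the inner state. Hence these signs persist at $\omega$ if $V\le c_2$, for an absolute $c_2\in(0,1]$.

Assume $V\le c_2$. Define $d$ and $r$ as in (6) for the pair $\omega,\Sigma$. Subtracting the two instances of (5) gives, in each gate,

$$a(d_e-d_{y_0})=(Pr)_e,\qquad-a(d_{y_1}+d_{y_{-1}}+d_{y_0})=(Pr)_p.$$

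One of $d_{y_{\pm1}}$ is zero, so these equations bound all three multiplier differences in terms of $d_e$ and $Pr$. One constraint of the gate has a positive multiplier at both images. Its normal terms vanish, so its row of (5) bounds $|d_p|$ by $C(|d_e|+|u^Td_w|)$ plus $C$ times the magnitude of the corresponding entry of $Pr$.

Summing squares over the gates and using the first inequality in (6), we get

$$\|d\|^2\le C\big(\|r\|^2+\|d_e\|^2+\|d_w\|^2\big)\le C\big(\|r\|^2+\|r\|\|d\|\big).$$

Thus $\|d\|_P\le C\|r\|_P$. The second inequality in (6) now gives $\|d\|_P\le(1-c_3)V$ for an absolute $c_3>0$.

If $V>c_2$, apply this estimate to the point of the segment $[\Sigma,\omega]$ at distance $c_2$ from $\Sigma$, and use nonexpansiveness on the rest of the segment. This proves (2) with $c_1=c_2c_3$. ∎

For a sequence of regular clock states, put $\Sigma^k=\Sigma(\phi^k,v^k)$ and $\pi_k=\|q^{k+1}-q^k+\Theta\mu^k\|$. Lemma 4(1) and the Lipschitz bound on $\Sigma$ give

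$$\|\mathcal T_{\phi^k+2v^k}\Sigma^k-\Sigma^{k+1}\|\le\frac CM+\frac{C}{M\sqrt J}\big(\pi_k+\theta_J\|\mu^{k+1}-\mu^k\|\big).\tag{8}$$

Define the ideal sequence $\bar z^k$ by

$$\bar q_j^k=NJ^{-1/2}e^{\mathrm ik\theta_j},\qquad\bar\mu^k=-\mathrm i\bar q^k,\qquad\bar\omega^k=\Sigma(\bar\phi^k,\bar v^k).$$

It satisfies $\bar q^{\,mMJ}=N\chi_m$ and $\bar q^0=N\chi_J$. We start from $z^0=\bar z^0$. At this point $\beta=0$, so $z^0$ does not depend on $H$. Also $R=\|z^0-z^*\|\le\sqrt2N+CJ^{3/2}\le2N$.

**Lemma 5.** Let $M$ be large and $H\succeq I$. Every sequence $z^0,\dots,z^N\in\mathcal Z$ for (3) with total error $\mathcal E\le R/(2M)$ determines, without products with $H$, vectors $\hat w_\alpha$ such that

$$\sum_\alpha\|\hat w_\alpha-H^{-1}u_\alpha\|^2\le Cs/\sqrt M.$$

*Proof.* Note that $\mathcal E\le N/M=s$.

*Step 1: the clock stays near the ideal clock.* In a reference state, $y_{\alpha,1}-y_{\alpha,-1}+1$ equals $v_m/a$ whenever $\phi_m<75J$. For the at most $J$ other gates it is bounded by $C$. Hence (7) gives $\|f\|\le C/M$ along $\bar z^k$.

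Since $\theta_J^2N=4\pi^2/M$, Taylor expansion shows that the ideal clock makes an error of at most $C/M$ per step. It also gives $\pi_k+\theta_J\|\bar\mu^{k+1}-\bar\mu^k\|\le C/M$. By (7) and (8), the ideal sequence has total error at most $CN/M$. Lemma 2 yields

$$\|z^k-\bar z^k\|\le CN/M\le N/20.$$

The actual clock is therefore regular. Its reading $\phi_m$ is at most $5J$ at time $(m-1)MJ$ and at least $95J$ at time $mMJ$.

*Step 2: the inner state follows the actual clock.* From now on, all quantities refer to the actual sequence. Lemma 2 gives $\sum_k\|\mathcal Tz^k-z^k\|\le CN^{3/2}$. In an exact step,

$$p_\alpha^+-p_\alpha=a(y_{\alpha,1}+y_{\alpha,-1}+y_{\alpha,0}-1).$$

Since $y\ge0$, it follows that $|y_{\alpha,1}-y_{\alpha,-1}+1|\le2+|p_\alpha^+-p_\alpha|/a$. Thus (7) gives

$$\sum_k\|f^k\|\le\frac{C}{M\sqrt J}\big(NJ+N^{3/2}\big)\le CN\sqrt J.$$

Consequently,

$$\sum_k\pi_k\le\mathcal E+\sum_k\|f^k\|\le CN\sqrt J,\qquad\theta_J\sum_k\|\mu^{k+1}-\mu^k\|\le\theta_J\big(CN^{3/2}+\mathcal E\big)\le CN.\tag{9}$$

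Let $V_k=\|\omega^k-\Sigma^k\|_P$. Combining Lemma 4(2) with (7), (8) and (9), we obtain

$$V_{k+1}\le V_k-c_1\min\{V_k,1\}+\epsilon_k,\qquad\sum_k\epsilon_k\le CN/M=Cs.$$

Since $V_0=0$,

$$\sum_{k<N}\min\{V_k,1\}\le Cs.\tag{10}$$

*Step 3: most gates stay open for many steps.* The sets $I_\alpha=\{k<N:|\psi_\alpha^k|\le1\}$ are disjoint. Let $b_i(t)$ be the projection of $t-t_i$ onto $[-\frac12,\frac12]$. By Step 1, $b_i(\phi_m^k)$ increases by $1$ between times $(m-1)MJ$ and $mMJ$. Split each increment as

$$\big[b_i(\phi_m^k+v_m^k)-b_i(\phi_m^k)\big]+\big[b_i(\phi_m^{k+1})-b_i(\phi_m^k+v_m^k)\big].$$

The first bracket is at most $\nu$, and it vanishes unless $k\in I_{(m,i)}$. The absolute values of the second brackets, summed over $i$, are at most $|\phi_m^{k+1}-\phi_m^k-v_m^k|\le\frac{100}{MJ}\pi_k$. The time windows for different $m$ are disjoint, so (9) gives

$$\sum_\alpha(1-\nu|I_\alpha|)_+\le\frac{100}{MJ}\sum_k\pi_k\le\frac{Cs}{\sqrt J}.$$

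Hence all but $Cs/\sqrt J$ gates have $|I_\alpha|\ge1/(2\nu)$.

*Step 4: decoding.* Let $\hat w_\alpha$ be the average, over $k\in I_\alpha$, of the projections of $w^k/g$ onto the unit ball. Put $\hat w_\alpha=0$ if $I_\alpha$ is empty. Since $\|H^{-1}u_\alpha\|\le1$, every error is at most $2$.

For $k\in I_\alpha$, the $w$-component of $\Sigma^k$ is $gH^{-1}u_\alpha$. The corresponding term of the average therefore has error at most $(2/g)\min\{V_k,1\}$. By (10) and Step 3,

$$\sum_\alpha\|\hat w_\alpha-H^{-1}u_\alpha\|\le\frac{C\nu s}{g}+\frac{Cs}{\sqrt J}\le\frac{Cs}{\sqrt M}.$$

The sum of squares is at most twice this. ∎

*Proof of Theorem 1.* Fix $M$ so that the bound in Lemma 5 is at most $2^{-26}s$. Next fix $\eta_0$ so that $C\eta_0\le1/(2M)$, with $C$ from Lemma 3. Let $J=\lfloor\sqrt{\eta_0K/M}\rfloor$. Then $N\le\eta_0K$, and $J\ge M$ once $K\ge K_0$.

Draw $H$ from Lemma 1 with $s=J^2$ and $\kappa=L/2$, and apply Lemma 3 to (3). Only the Hessian of the resulting problem depends on $H$. By Lemmas 3 and 5, an $\eta_0$-epoch determines solutions of the $s$ systems with total squared error at most $2^{-26}s$. By Lemma 1, an algorithm making at most $J^2\sqrt{L/2}$ products achieves this with probability at most $1/10$. Finally, $J^2\sqrt{L/2}\ge c_0K\sqrt L$. ∎

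## Appendix C. Proofs for Equality Constraints

*Proof of Theorem 2.* By (5), $\mathcal T$ is affine with linear part $T=(P+F)^{-1}P$. With $d=\mathcal Tz^0-z^0$, we have

$$\mathcal T^kz^0=z^0+\sum_{l<k}T^ld,\qquad\|d\|_P\le CR.$$

Since $F+F^T\succeq0$, the matrix $S=2(P+hF)^{-1}P-I$ satisfies $\|S\|_P\le1$. Substitution gives $T=\varphi(S)$.

Let $\rho=1+1/(2h)$. The pole of $\varphi$ lies outside the disk $|t|\le\rho$. As a real Möbius map, $\varphi$ sends this disk to the disk whose diameter has endpoints

$$\varphi(-\rho)=-\frac1{3+1/h},\qquad\varphi(\rho)=\Big(1-\frac1{h(4h+1)}\Big)^{-1}\le1+\frac1{4K}.$$

Thus $|\varphi(t)|^l\le2$ on $|t|\le\rho$ for $l\le K$, and Cauchy's estimate gives $|a_{lj}|\le2\rho^{-j}$. In particular,

$$\sum_j|a_{lj}|\le6h,\qquad\sum_{j>n}|a_{lj}|\le4h\rho^{-n}.$$

Compute the vectors $d_j$ so that $\|d_0-d\|_P\le\epsilon\|d\|_P$ and $\|d_j-Sd_{j-1}\|_P\le\epsilon\|d_{j-1}\|_P$. If $(n+1)\epsilon\le1$, then $\|d_j-S^jd\|_P\le2(n+1)\epsilon\|d\|_P$ for $j\le n$. Hence

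$$\|z^k-\mathcal T^kz^0\|\le CKh(\rho^{-n}+n\epsilon)R,\qquad\mathcal E\le CK^2h(\rho^{-n}+n\epsilon)R.$$

It suffices to take $n=\lceil Ch\log(K/\eta)\rceil$ and $\epsilon=\eta/(CK^2hn)$.

It remains to count products. The system $(P+hF)(x,y)=(r_1,r_2)$ is equivalent to

$$\big(I+hQ+(h^2-1)A^TA\big)x=r_1-(h-1)A^Tr_2,\qquad y=r_2+(h+1)Ax.$$

Apply sliding to the first equation, starting from zero, with $\sigma=1$, $L_1=1+hL$, $L_2=h^2$ and relative accuracy $\epsilon/(Ch)$. With $\Lambda=\log(KL/\eta)$, this takes $O(\sqrt{hL}\,\Lambda)$ products with $Q$ and $O(h\Lambda)$ products with $A$ and $A^T$. Multiplying by $n$ gives the stated bounds. The initial CG solve is of lower order. ∎

We turn to (4). For large $M$, its constraint matrix has norm at most $1/4$. The origin is a saddle point, and $R=\|z^0\|=\sqrt J$.

**Lemma 6.** Let $M$ be large and $H\succeq I$. Any point within distance $R/M$ of $\mathcal T^Nz^0$ determines, without products with $H$, vectors $\hat w_j$ such that

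$$\sum_{j\le J}\|\hat w_j-H^{-1}u_j\|^2\le CJ/M.$$

*Proof.* We analyze the exact iterates. For a sequence indexed by $0\le k<N$, let $\|\cdot\|_{\ell^2}$ be the square root of the sum of its squared norms. We use $\theta_j\le C\delta^2/J$ and $N\theta_j^2\le C\delta^2$.

*Step 1: the dynamics.* Put

$$\bar w^k=2w^{k+1}-w^k,\qquad f^k=\sum_jg_jy_j^k,\qquad Z_j^k=y_j^k-\mathrm ie^{-\mathrm i\theta_j}q_j^k,$$

and let $\lambda_j=e^{\mathrm i\theta_j}\cos\theta_j=(1+e^{2\mathrm i\theta_j})/2$. Then (2) becomes

$$(I+H/J)w^{k+1}=w^k-f^k,\qquad Z_j^{k+1}=\lambda_jZ_j^k+g_j\bar w^k.\tag{11}$$

We have $y_j=\operatorname{Re}(e^{\mathrm i\theta_j}Z_j)/\cos\theta_j$. Define

$$\mathcal G_j(n)=\cos^{n-1}\theta_j\,\cos((n+1)\theta_j),\qquad\mathcal G=\sum_jg_j^2\mathcal G_j.$$

Solving the second recurrence in (11) gives

$$f^k=\sum_{j\le J}g_j\mathcal G_j(k)u_j+\sum_{l<k}\mathcal G(k-1-l)\bar w^l.\tag{12}$$

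*Step 2: the feedback is small.* Let $\Phi(m)=\sum_jg_j^2\cos(2m\theta_j)$. Nonnegativity of the Fejér kernel gives $\Phi\ge-\delta/(2JN)$. Also $\sum_{m<N}\Phi(m)=0$, so $\sum_{m<N}|\Phi(m)|\le\delta/J$.

We have $\mathcal G(0)=\Phi(0)$. For $n\ge1$, the identity $\mathcal G_j(n)=\operatorname{Re}(e^{2\mathrm i\theta_j}\lambda_j^{n-1})$ gives

$$\mathcal G(n)=2^{-(n-1)}\sum_m\binom{n-1}m\Phi(m+1).$$

Since $\sum_{n\ge0}2^{-n}\binom nm=2$, we obtain $\sum_{n<N}|\mathcal G(n)|\le2\delta/J$.

The first recurrence in (11) has $\ell^2$ gain at most $\sum_{n\ge1}(1+1/J)^{-n}=J$. Thus $\|\bar w\|_{\ell^2}\le3J\|f\|_{\ell^2}$, and the last term of (12) has norm at most $6\delta\|f\|_{\ell^2}$.

Let $\tilde f^k=\sum_{j\le J}g_j\cos(k\theta_j)u_j$. Orthonormality gives $\|\tilde f\|_{\ell^2}\le\sqrt\delta$. Since $|\mathcal G_j(k)-\cos(k\theta_j)|\le C\delta$, equation (12) implies

$$\|f-\tilde f\|_{\ell^2}\le C\delta^{3/2},\qquad\|\bar w\|_{\ell^2}\le CJ\sqrt\delta.$$

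*Step 3: $w$ follows the forcing.* Let $\tilde w^0=0$ and $\tilde w^{k+1}=-JH^{-1}\tilde f^k$. Then

$$\|(\tilde w^{k+1}-\tilde w^k)_k\|_{\ell^2}\le J\sqrt\delta\,\big(N^{-1/2}+\theta_J\big)\le C\delta^{3/2}.$$

The difference $w-\tilde w$ obeys the first recurrence in (11), with $f^k-\tilde f^k+\tilde w^{k+1}-\tilde w^k$ in place of $f^k$. Therefore

$$\|(\bar w^k-\tilde w^{k+1})_k\|_{\ell^2}\le CJ\delta^{3/2}.$$

*Step 4: decoding.* For $j\le J$, equation (11) gives

$$\lambda_j^{-N}Z_j^N-u_j=g_j\sum_{k<N}\lambda_j^{-k-1}\bar w^k.\tag{13}$$

The $J\times N$ matrix $\mathcal F=(e^{-\mathrm ik\theta_j})$ has norm $\sqrt N$. With $\sigma_j=-N\log\cos\theta_j\le C\delta^2$, we have

$$\lambda_j^{-k-1}=e^{-\mathrm i\theta_j}\sum_{n\ge0}\frac{\sigma_j^n}{n!}\,\mathcal F_{jk}\Big(\frac{k+1}N\Big)^n.$$

Each term is $\mathcal F$ multiplied on both sides by diagonal matrices. Hence the matrix $(\lambda_j^{-k-1})$ is within $C\delta\sqrt N$ of $\mathcal F$ in operator norm.

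In (13), replace this matrix by $\mathcal F$ and $\bar w^k$ by $\tilde w^{k+1}$. The change, measured in $\ell^2$ over $j$, is at most $\sqrt{\delta/J}\cdot CJ\delta^{3/2}=C\delta^2\sqrt J$. By Fourier orthogonality, the resulting expression is

$$-\tfrac12JNg_j^2H^{-1}u_j=-\frac\delta2\Big(1-\frac j{2J}\Big)H^{-1}u_j.$$

Evaluating the left side of (13) at the given point adds an error of at most $CR/M=C\delta^2\sqrt J$. Take real parts and divide by the coefficients above, whose magnitudes are at least $\delta/4$. The total squared error is at most $C\delta^2J=CJ/M$. ∎

*Proof of Theorem 3.* Choose $M$, $\eta_0$ and $J$ as in the proof of Theorem 1, using Lemma 6 in place of Lemma 5. Draw $H$ from Lemma 1 with $s=J$ and $\kappa=JL/2$, and apply Lemma 3 to (4).

An $\eta_0$-epoch gives a sequence for (4) with total error at most $R/(2M)$. By Lemma 2, its last point is within $R/M$ of $\mathcal T^Nz^0$. Lemmas 6 and 1 show that an algorithm making at most $J\sqrt{JL/2}$ products succeeds with probability at most $1/10$. Finally, $J\sqrt{JL/2}\ge c_0K^{3/4}\sqrt L$. ∎

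## Appendix D. Proof of Lemma 1

Let $\rho=\sqrt\kappa/2\ge3$, $\gamma=(\rho-1)/(\rho+1)\ge1/2$ and $n=\lfloor4\rho s\rfloor$. Since $\gamma^\rho\ge1/8$, we have $\gamma^{2n/s}\ge2^{-24}$. Let $\epsilon$ be a sufficiently small absolute multiple of $(1-\gamma)^3$, and let $D$ be a sufficiently large absolute multiple of $n^2/\epsilon^2$.

*Step 1: the distribution.* Let $D'=\lceil D/\gamma^2\rceil$, and let $X\in\mathbb R^{D\times D'}$ have independent $\mathcal N(0,1/D')$ entries. Set

$$W=XX^T,\qquad\Gamma=U^TW^{-1}U,\qquad W_0=\tfrac13\big((1-\gamma)^2I+(1-\gamma^2)UU^T\big).$$

By [21, Theorem II.13], the singular values of $X$ lie in $[1-\gamma-\epsilon,\,1+\gamma+\epsilon]$ except with probability at most $2e^{-D'\epsilon^2/2}$.

The Schur complement $\Gamma^{-1}$ is the Gram matrix of the first $s$ rows of $X$ after projection off the other rows. It is therefore a Gram matrix of independent Gaussian vectors in dimension $D'-D+s$, and

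$$\mathbb E\|\Gamma^{-1}-(1-\gamma^2)I\|_F^2\le Cs^2/D.$$

With probability at least $0.98$, the singular value bounds hold and $\|\Gamma^{-1}-(1-\gamma^2)I\|\le\epsilon$. On this event,

$$\tfrac23(1-\gamma)^2I\preceq W\preceq\tfrac43(1+\gamma)^2I,\qquad W\succeq U\Gamma^{-1}U^T\succeq\tfrac23(1-\gamma^2)UU^T.$$

Thus $H=W_0^{-1/2}WW_0^{-1/2}$ satisfies $I\preceq H\preceq\kappa I$. Off this event, the distribution of the lemma uses $H=I$ instead. We analyze the algorithm with the unmodified matrix and discard this event at the end.

*Step 2: reduction to the energy norm.* Let $d=\lceil\rho\rceil$, and define a polynomial of degree $d$ by

$$p(\kappa\sin^2t)=\frac{\sin((2d+1)t)}{(2d+1)\sin t}.$$

Then $p(0)=1$ and $\lambda p(\lambda)^2\le1$ on $[0,\kappa]$. From each output $\hat w_i$, a further $d$ products give a vector $w_i'$ with $w_i'-H^{-1}u_i=p(H)(\hat w_i-H^{-1}u_i)$.

Write $W_0u_i=mu_i$, where $m\ge(1-\gamma^2)/3$, and put $a_i=(mW_0)^{-1/2}w_i'$. On the event of Step 1,

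$$\|\hat w_i-H^{-1}u_i\|^2\ge\|w_i'-H^{-1}u_i\|_H^2=m\|a_i-W^{-1}u_i\|_W^2.\tag{14}$$

Now regard the algorithm as querying $W$. Let it query all $u_i$ first and all $a_i$ last. It makes at most $s(2\rho+d+2)\le4\rho s$ queries. After fixing its randomness, orthogonalizing and padding, we may assume that its queries are the orthonormal columns of $V=[v_1,\dots,v_n]$, with $v_i=u_i$ for $i\le s$. Put $E=V^TU$. Since every $a_i$ lies in the range of $V$,

$$\sum_i\|a_i-W^{-1}u_i\|_W^2\ge\operatorname{tr}\Gamma-\operatorname{tr}\big(E^T(V^TWV)^{-1}E\big).\tag{15}$$

*Step 3: the queried block.* At query $t$, let $o_t$ be the normalized component of $X^Tv_t$ orthogonal to $o_1,\dots,o_{t-1}$. Reveal $X^Tv_t$ and $Xo_t$. Together with the earlier revealed vectors, these determine $Wv_t$. By induction and rotational invariance, the block of $X$ orthogonal to all revealed $v$'s and $o$'s is conditionally Gaussian with independent $\mathcal N(0,1/D')$ entries.

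The matrix $B=V^TX[o_1,\dots,o_n]$ is lower triangular, and $V^TWV=BB^T$. Its diagonal satisfies $D'B_{tt}^2\sim\chi^2_{D'-t+1}$. Its strictly lower part is $V^TG$, where column $t$ of $G$ is the component of $Xo_t$ orthogonal to $v_1,\dots,v_t$. Conditionally on the past, this column is an isotropic Gaussian vector in dimension $D-t$, with variance $1/D'$ per coordinate. Second moments give

$$\mathbb E\Big[\sum_t(B_{tt}-1)^2+\|G^TG-\gamma^2I\|_F^2+\|U^TG\|_F^2\Big]\le Cn^2/D.$$

With probability at least $0.98$, the bracket is at most $\epsilon^2$. On that event,

$$S=\frac{(I-EE^T)V^TG}{\gamma+\epsilon}$$

is strictly lower triangular and satisfies $SS^T\preceq I-EE^T$. Moreover, $B_0=I+\gamma S$ satisfies $\|B-B_0\|\le3\epsilon$ and $\|B_0^{-1}\|\le1/(1-\gamma)$.

*Step 4: a determinant bound.* Expanding both sides shows that

$$B_0B_0^T=(\gamma I+S)(\gamma I+S)^T+(1-\gamma^2)(I-SS^T).$$

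Hence $B_0B_0^T-(1-\gamma^2)EE^T$ is positive definite, with determinant at least $\gamma^{2n}$. Let $Y=B_0^{-1}E$. Since $\det B_0=1$, the matrix $I_s-(1-\gamma^2)Y^TY$ is positive definite with the same determinant. The arithmetic–geometric mean inequality gives

$$s-(1-\gamma^2)\|Y\|_F^2\ge s\gamma^{2n/s}\ge2^{-24}s.$$

The right side of (15) equals $\operatorname{tr}\Gamma-\|B^{-1}E\|_F^2$. Replacing $\Gamma$ by $(1-\gamma^2)^{-1}I$ and $B$ by $B_0$ changes it by at most $Cs\epsilon/(1-\gamma)^3$. By (14) and the choice of $\epsilon$, with probability at least $0.96$,

$$\sum_i\|\hat w_i-H^{-1}u_i\|^2\ge ms\Big(\frac{2^{-24}}{1-\gamma^2}-\frac{C\epsilon}{(1-\gamma)^3}\Big)>2^{-26}s.\qquad∎$$
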